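\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,framed,geometry}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lem}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{innerrestate}{Theorem}
\newenvironment{restate}[1]
  {\renewcommand\theinnerrestate{#1}\innerrestate}{\endinnerrestate}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ex}{\mathop{\mathbb{E}}}
\newcommand{\Pred}{\mathtt{Pred}}
\newcommand{\gap}{\mathtt{gap}}
\newcommand{\ratio}{\mathtt{ratio}}
\newcommand{\sdim}{\mathtt{sdim}}
\newcommand{\pin}{\mathsf{pin}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\eps}{\varepsilon}

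\title{On the Trade-off Between Dimension and Consistency\\ of Convex Surrogate Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers are usually trained by minimizing a convex surrogate loss over score vectors in $\R^d$. Consistency forces $d$ to be large: with $n$ classes it requires $d\geq n-1$. We ask how much accuracy must be given up when $d$ is smaller, a trade-off raised by Nueve, Waggoner, Kimpara, and Finocchiaro (2024).

We determine this trade-off. For every $n\geq d+3$, the optimal worst-case excess error of a $d$-dimensional convex surrogate is exactly $1/(\lceil d/2\rceil+1)$, regardless of the number of classes. For multilabel classification with $k$ labels, the optimal approximation ratio for the Hamming loss is exactly $2k/d-1$ whenever $d$ divides $k$. For general metric losses we prove an analogue of the Menger--N\"obeling embedding theorem. A bounded ratio requires at least the topological dimension of the label space, and it is achieved in twice the Nagata dimension plus one. Both bounds are attained.

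The lower bounds hold for arbitrary convex losses and arbitrary decoding rules. They build on an idea of Chornomaz, Moran, and Waknine: near-minimizers of a convex loss can be chosen continuously, which exposes them to the Borsuk--Ulam theorem. The matching surrogates are built from quantiles.
\end{abstract}

\section{Introduction}
Approximation is a standard response to an impossibility theorem. When a problem cannot be solved exactly within a given budget, one asks how close to the optimum that budget allows one to get. A complete answer consists of a method with a guarantee, together with a proof that no method with the same budget guarantees more.

In supervised learning, one such budget is the number of outputs of the model. The model maps an input to a vector in $\R^d$, this vector is trained with a convex loss, and a decoding rule turns it into a label. In extreme classification, language modeling, and structured prediction, the number of possible labels is far larger than any affordable $d$. Output codes, label embeddings, and low-rank softmax layers are all ways of working under this constraint.

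The theory of surrogate losses has concentrated on exact solutions. A surrogate is \emph{calibrated} if minimizing it always leads to a Bayes optimal prediction~\citep{BJM06,TB07}. Ramaswamy and Agarwal~\citep{RA16} introduced the least dimension of a calibrated convex surrogate, and proved that it is $n-1$ for classification with $n$ classes. Further lower bounds appear in~\citep{AA15,FFW21,Zhang26a,Zhang26b}. Below these thresholds, guarantees are known for particular surrogates~\citep{AA15,SLO18,Zhang26b}. Nueve, Waggoner, Kimpara, and Finocchiaro~\citep{NWKF24} put forward the problem of trading consistency for dimension, and analyzed it for the square loss over polytope embeddings of the classes. To our knowledge, the best trade-off that a convex surrogate can achieve has remained unknown.

In this paper we find the optimal trade-off for multiclass and for multilabel classification, and we bound the dimension needed to approximate a general metric loss. Our starting point is the work of Chornomaz, Moran, and Waknine~\citep{CMW24}, who used topology to bound the number of parameters in convex reductions of realizable binary classification. We apply their idea to distributions of noisy labels, where it turns out to give exact constants.

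\paragraph{Organization.} Section~\ref{sec:results} states the results, and Section~\ref{sec:overview} describes the ideas behind them and their origins. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:prelim} collects background. The proofs occupy Sections~\ref{sec:tools}--\ref{sec:metricproofs}.

\section{Main results}\label{sec:results}
Calibration can be checked one input at a time, so we suppress the input and work with the conditional distribution $p$ of the label.

The existing lower bounds are local. They fix $p$ and a minimizer $w$ of the surrogate, and note that $w$ remains optimal along an affine subspace of codimension $d$ through $p$~\citep{RA16,FFW21}. One might try to obtain the trade-off by measuring the error along this subspace. For large $d$, this can give only about half of the correct answer (Example~\ref{ex:local}). We therefore examine how the minimizers for different distributions fit together.

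\paragraph{Section Organization.} Section~\ref{sec:defs} defines the quantities that we study. Sections~\ref{sec:multiclass}, \ref{sec:multilabel}, and~\ref{sec:metric} treat multiclass, multilabel, and metric losses. Section~\ref{sec:BU} states the topological tool.

\subsection{Approximate surrogates}\label{sec:defs}
Let $Y$ be a finite set of labels with a metric $\rho$, which serves as the target loss. Let $\Delta(Y)$ be the set of distributions on $Y$. The \emph{risk} of a prediction $a\in Y$ and the \emph{Bayes risk} are
\[
R_p(a)=\Ex_{y\sim p}\rho(a,y),\qquad R^\star_p=\min_{a\in Y}R_p(a).
\]

\begin{framed}
\begin{definition}[Convex surrogate]
A convex surrogate of dimension $d$ is a triple $S=(W,\ell,\psi)$. Here $W\subseteq\R^d$ is a nonempty convex set, $\ell_y\colon W\to\R_{\geq0}$ is a convex function for each $y\in Y$, and the link $\psi\colon W\to Y$ is an arbitrary map. We write $L_p(w)=\Ex_{y\sim p}\ell_y(w)$ and $L^\star_p=\inf_{w\in W}L_p(w)$. A point $w$ is $\alpha$-optimal for $p$ if $L_p(w)\leq L^\star_p+\alpha$.
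\end{definition}
\end{framed}

The losses need not be smooth, and the infimum need not be attained. The predictions that survive arbitrarily accurate training form the set
\[
\Pred(p)=\bigcap_{\alpha>0}\{\psi(w): w\text{ is $\alpha$-optimal for }p\}.
\]
It is nonempty because $Y$ is finite. Put $R^S_p=\max_{a\in\Pred(p)}R_p(a)$.

\begin{framed}
\begin{definition}[Gap and ratio]
The gap of $S$ is $\sup_p(R^S_p-R^\star_p)$. Its ratio is the least $C\geq1$ such that $R^S_p\leq C R^\star_p$ for all $p$, or $\infty$ if there is none. We denote by $\gap_d(Y)$ and $\ratio_d(Y)$ the infima of these quantities over all convex surrogates of dimension $d$.
\end{definition}
\end{framed}

Thus $S$ is calibrated exactly when its gap is $0$, or equivalently when its ratio is $1$. Both quantities control what is learned in the limit.

\begin{prop}[Transfer of guarantees]\label{p:transfer}
If $S$ has ratio $C<\infty$, then for every $\eps>0$ there is $B$ such that, for all $p$ and $w$,
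\[
R_p(\psi(w))\leq C R^\star_p+\eps+B\bigl(L_p(w)-L^\star_p\bigr).
\]
If $S$ has gap $\gamma$, the same holds with $R^\star_p+\gamma$ in place of $CR^\star_p$.
\end{prop}

Averaging over the inputs shows that predictors whose excess surrogate risk tends to zero have limiting risk at most $C$ times the Bayes risk, and at most the Bayes risk plus $\gamma$. Conversely, a bad $p$ is already a bad learning problem with a single input.

\subsection{Multiclass classification}\label{sec:multiclass}
Our first theorem resolves the trade-off for the $0/1$ loss $\rho(a,y)=1[a\neq y]$ on $[n]=\{1,\dots,n\}$.

\begin{framed}
\begin{theorem}[Dimension vs.\ consistency for the $0/1$ loss]\label{t:multiclass}
Let $d\geq1$, $n\geq d+3$, and $m=\lceil d/2\rceil$. Then
\[
\gap_d([n])=\frac1{m+1}\qquad\text{and}\qquad\ratio_d([n])=1+\frac1m.
\]
Moreover, for $\theta\in(0,1]$, some convex surrogate of dimension $d$ satisfies $R^S_p=R^\star_p$ for all $p$ with $\max_y p(y)\geq\theta$ if and only if $\theta>1/(m+1)$.
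\end{theorem}
\end{framed}

An excess error of $\eps$ therefore costs about $2/\eps$ dimensions, however many classes there are. The last assertion concerns the low-noise condition of~\citep{NWKF24}, where $\log_2n$ dimensions were shown to suffice for $\theta>1/2$. The embeddings used there are far from optimal: for fixed $d$ their gap tends to $1$ as $n$ grows, and so does the gap of a softmax layer (Example~\ref{ex:embedding}).

The surrogates behind Theorem~\ref{t:multiclass} approach the infima, and we make no claim about their conditioning. For even $d$, the optimal gap is attained by a much simpler surrogate with an explicit transfer bound.

\begin{framed}
\begin{theorem}[Quantiles attain the optimal gap]\label{t:quantiles}
For all $d,n\geq1$ there is a piecewise linear convex surrogate of dimension $d$ for the $0/1$ loss on $[n]$ such that, for all $p$ and $w$,
\[
R_p(\psi(w))-R^\star_p\leq\frac2{d+2}+8\bigl(L_p(w)-L^\star_p\bigr).
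\]
\end{theorem}
\end{framed}

The surrogate estimates $d$ quantiles of the class index, and the link returns the class that occurs most often among them.

For $n\leq d+1$ the optimal gap is $0$, so the only case that we leave open is $n=d+2$. There our proofs place it between $1/(d+1)$ and $1/(m+1)$. They also show that whenever $n\geq d+2$, every convex surrogate predicts a class of probability zero on some distribution. This behavior was called \emph{hallucination} in~\citep{NWKF24}, and was established there for polytope embeddings.

\subsection{Multilabel classification}\label{sec:multilabel}
Now let $Y=\{0,1\}^k$ with the Hamming loss. One score per coordinate gives a calibrated surrogate of dimension $k$~\citep{RA16}. Label compression methods use fewer scores, and their guarantees depend on sparsity or low rank of the labels~\citep{HKLZ09,TL12}. The next theorem gives the price of compression without such assumptions.

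\begin{framed}
\begin{theorem}[Dimension vs.\ consistency for the Hamming loss]\label{t:hamming}
For $1\leq d\leq k$,
\[
\frac{2k}d-1\;\leq\;\ratio_d\bigl(\{0,1\}^k\bigr)\;\leq\;2\Bigl\lceil\frac kd\Bigr\rceil-1.
\]
In particular, the optimal ratio is $2k/d-1$ when $d$ divides $k$.
\end{theorem}
\end{framed}

For instance, halving the number of outputs costs a factor of exactly $3$. It would be interesting to know whether the rounding is necessary.

\subsection{Metric losses}\label{sec:metric}
The two problems above behave very differently. One dimension gives ratio $2$ for the $0/1$ loss, whereas a bounded ratio for the Hamming loss needs $\Omega(k)$ dimensions. This raises the question of which features of a label space make a bounded ratio possible.

\begin{definition}[Surrogate dimension]
The surrogate dimension $\sdim(X)$ of a metric space $X$ is the least $d$ such that $\sup_Y\ratio_d(Y)<\infty$, where $Y$ ranges over the nonempty finite subsets of $X$.
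\end{definition}

We compare it with the topological (covering) dimension $\dim X$, and with the following metric version of it~\citep{LS05}.

\begin{definition}[Nagata dimension]
A metric space $X$ is $(k,c)$-decomposable if for every $s>0$ it can be covered by $k+1$ families of sets of diameter at most $cs$, so that distinct sets in the same family are at distance greater than $s$. The Nagata dimension $\dim_N X$ is the least $k$ for which this holds with some $c>0$.
\end{definition}

\begin{framed}
\begin{theorem}[Surrogates from decompositions]\label{t:nagata}
Every finite $(k,c)$-decomposable metric space has a convex surrogate of dimension $2k+1$ and ratio at most $1+48(c+1)^2$.
\end{theorem}
\end{framed}

For example, the shortest-path metrics of planar graphs are $(2,c)$-decomposable with an absolute constant $c$~\citep{BBEGLPS24}. Hence five outputs suffice to predict a vertex of any planar graph within a constant factor of the Bayes risk. A low-distortion embedding into a normed space cannot give this, since by a volume argument a star with $n$ leaves already needs dimension $\Omega(\log n)$.

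\begin{framed}
\begin{theorem}[A Menger--N\"obeling theorem for surrogates]\label{t:metric}
Every compact metric space $X$ satisfies
\[
\dim X\;\leq\;\sdim(X)\;\leq\;2\dim_NX+1.
\]
For every $k\geq1$, each of the two bounds is attained by a space with $\dim X=\dim_NX=k$.
\end{theorem}
\end{framed}

The classical theorem says that a compact metric space of dimension $k$ embeds in $\R^{2k+1}$. Theorem~\ref{t:metric} gives the same range for convex surrogates whenever the two dimensions agree, as they do for compact Riemannian manifolds and finite polyhedra. We do not know how to characterize $\sdim$ when they differ.

\subsection{A variant of Borsuk--Ulam for surrogate losses}\label{sec:BU}
The lower bounds in Theorems~\ref{t:multiclass} and~\ref{t:hamming} follow from one statement.

\begin{framed}
\begin{theorem}[Borsuk--Ulam for surrogates]\label{t:BU}
Fix a convex surrogate of dimension $d$ and an integer $j\geq0$. Let $P\colon\Sph^{d+j}\to\Delta(Y)$ and $f\colon\Sph^{d+j}\to\R^j$ be continuous. Then there is $x\in\Sph^{d+j}$ such that
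\[
\Pred(P(x))\cap\Pred(P(-x))\neq\emptyset\qquad\text{and}\qquad f(x)=f(-x).
\]
\end{theorem}
\end{framed}

The case $j=0$ is essentially the argument of~\citep{CMW24}, followed by a passage to the limit. The map $f$ lets us demand that the two confused distributions also agree on $j$ statistics of our choice.

\section{Proof overview}\label{sec:overview}
All the lower bounds use the main idea of~\citep{CMW24}. The $\alpha$-optimal points for a distribution form a convex set, so a partition of unity selects one of them continuously. Topology then forces two distant distributions to receive the same point, and hence the same prediction. In~\citep{CMW24} these distributions are realizable and have opposite labels, so any collision is fatal. Here a collision has a cost, and the task is to design a sphere of distributions on which every collision is expensive.

For the $0/1$ loss we take the sphere of pairs of distributions with disjoint supports. A collision alone gives a gap of only $1/(d+1)$, since the link can favor the more concentrated distribution. We spend one more dimension on making the two largest probabilities equal, which doubles the bound. This device is the constraint method of Gromov~\citep{Gromov10} and of Blagojevi\'c, Frick, and Ziegler~\citep{BFZ14}, who used it to derive the van Kampen--Flores theorem. For the Hamming loss we take the sphere of sign patterns with $d$ cuts, familiar from the Hobby--Rice theorem and necklace splitting~\citep{HR65,AW86}. We arrange that each cut creates noise in only one of the two distributions, which again gains a factor of two.

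The upper bounds use quantiles in linear orders on the labels. Quantiles were used for low-noise classification by Agarwal and Agarwal~\citep{AA15}. Our main construction, Lemma~\ref{l:compare}, spends $m$ coordinates on proposing $m$ labels and $m-1$ coordinates on comparing their risks. It resembles the joint elicitation of a statistic and its Bayes risk~\citep{FK21}. The comparison depends on the proposals in a non-convex way, and we repair this by the standard device of adding a dominant quadratic term.

For Theorem~\ref{t:nagata} the proposals are medians in $k+1$ orders, chosen so that every ball lies in a short interval of one of them. The orders come from nested covers as in Lang and Schlichenmaier~\citep{LS05}, and are close to the locality-sensitive orderings of Chan, Har-Peled, and Jones~\citep{CHJ20}.

\section{Examples}\label{sec:examples}
\subsection{Examples delimiting the lower bounds}
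The lower bounds require the surrogate to be convex, and to be fixed before the distribution is chosen. The first two examples show that both requirements are needed, in parallel with the situation in~\citep{CMW24}. In both we identify $Y$ with $[n]$. Quantiles and the pinball loss are recalled in Section~\ref{sec:prelim}.

\begin{example}[A non-convex surrogate]
Let $W=[1,n]$ and let $\psi$ round to a nearest integer. Let $\ell_y$ equal $\rho(i,y)$ at each integer $i$, equal $\diam Y$ at the half-integers, and be linear in between. Then $L_p(w)\geq R_p(\psi(w))$, with equality at the integers. So this continuous one-dimensional surrogate is calibrated.
\end{example}

\begin{example}[A random surrogate]
Draw $\tau$ uniformly from $(0,1)$ and use the pinball loss at level $\tau$, with the rounding link. For a fixed $p$, the $\tau$-quantile $z$ is almost surely unique, and it is distributed according to $p$. By the triangle inequality, $\Ex R_p(z)\leq2R^\star_p$. Thus a random surrogate of dimension one has expected ratio $2$ on each distribution, for every metric.
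\end{example}

\begin{example}[The limit of local arguments]\label{ex:local}
Consider the $0/1$ loss, and let $a$ be a most likely class under $p$. Scan the classes, closing a group as soon as its mass exceeds $1/d$. This gives at most $d-1$ groups, each of mass at most $1/d+p(a)$, and a remainder of mass at most $1/d$. Fixing the masses of the groups and of $a$ imposes at most $d$ linear constraints. Every distribution $q$ that meets them has $R_q(a)-R^\star_q\leq1/d$. So the existence of a subspace of codimension $d$ through each $p$ cannot by itself prove a gap above $1/d$.
\end{example}

\subsection{Embeddings and hierarchies}
\begin{example}[Label embeddings]\label{ex:embedding}
Assign a vector $e_y\in\R^d$ to each class. Let $\ell_y(w)$ be $\|w-e_y\|^2$, or the cross-entropy of the softmax with logits $\langle w,e_y\rangle+b_y$. If $p$ and $q$ give $e_y$ the same mean, then $L_p-L_q$ is constant, so $\Pred(p)=\Pred(q)$ for every link.

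Among the vectors, choose a simplex $\{e_{s_i}\}$ of maximum volume in their affine hull. By Cramer's rule, all barycentric coordinates lie in $[-1,1]$. If $n>\lceil2/\eta\rceil^{d+1}$, the pigeonhole principle gives $y\neq y'$ with
\[
e_y-e_{y'}=\sum_i\beta_ie_{s_i},\qquad\sum_i\beta_i=0,\qquad|\beta_i|\leq\eta.
\]
The distributions $p\propto\delta_y+\sum_i\beta_i^-\delta_{s_i}$ and $q\propto\delta_{y'}+\sum_i\beta_i^+\delta_{s_i}$ have the same mean, and $p(y),q(y')\geq1-(d+1)\eta$. A common prediction differs from $y$ or from $y'$. Hence the gap for the $0/1$ loss is at least $1-2(d+1)\eta$.
\end{example}

\begin{example}[Hierarchical classification]
Let $Y$ be the vertex set of a rooted tree with positive edge lengths, and let $\rho$ be the tree distance, as in~\citep{RTA15}. Here two dimensions give ratio $2$. Order the vertices by depth-first search, so that every subtree is an interval. Estimate the quantiles at levels $1/3$ and $2/3$, and predict their lowest common ancestor $a$.

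Let $T$ be the subtree below an edge. If $a\in T$, then $T$ contains both quantiles, so $p(T)\geq1/3$. Otherwise $T$ misses one of them, so $p(T)\leq2/3$. In both cases the side of the edge that does not contain $a$ has mass $\mu\leq2/3$, and hence $\mu\leq2\min\{\mu,1-\mu\}$. Multiplying by the edge lengths and summing gives $R_p(a)\leq2R^\star_p$.
\end{example}

\section{Preliminaries}\label{sec:prelim}
We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$, coordinatewise for vectors. We use the following standard results.
\begin{itemize}
\item \emph{Borsuk--Ulam}~\citep{Matousek03}. Every continuous $g\colon\Sph^d\to\R^d$ has a point with $g(x)=g(-x)$. By radial projection, $\Sph^d$ may be any sphere around the origin in a $(d+1)$-dimensional normed space.
\item \emph{Van Kampen--Flores}~\citep{Matousek03}. Every continuous map from the $k$-skeleton of the $(2k+2)$-simplex to $\R^{2k}$ identifies two points that lie in disjoint faces.
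\item \emph{Maps with small fibers}~\citep{Engelking78}. If a compact metric space $X$ admits, for every $\eps>0$, a continuous map to $\R^d$ whose fibers have diameter at most $\eps$, then $\dim X\leq d$.
\item \emph{Nagata dimension}~\citep{LS05}. It is monotone under inclusion and invariant under bi-Lipschitz maps. It satisfies $\dim X\leq\dim_NX$, $\dim_N\R^k=k$, and $\dim_N(A\cup B)=\max\{\dim_NA,\dim_NB\}$.
\end{itemize}

An \emph{order} on $Y$ is a bijection $\pi\colon Y\to[n]$. Given $p$, put $F(i)=p\{y:\pi(y)\leq i\}$.

\begin{definition}[Quantiles]
Let $\tau\in(0,1)$ and $\delta\geq0$. A label $z$ is a $\delta$-approximate $\tau$-quantile if
\[
F(\pi(z)-1)-\delta\leq\tau\leq F(\pi(z))+\delta.
\]
For $\delta=0$ we call it a $\tau$-quantile. The pinball loss at $t\in[1,n]$ is
\[
\pin^{\pi,\tau}_y(t)=(1-\tau)(t-\pi(y))^++\tau(\pi(y)-t)^+.
\]
\end{definition}

Since $F$ is nondecreasing, for every label $y$ we have
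\begin{equation}\label{eq:unique}
F(\pi(y)-1)+\delta<\tau<F(\pi(y))-\delta\ \Longrightarrow\ y\text{ is the only $\delta$-approximate $\tau$-quantile.}
\end{equation}

\begin{lem}\label{l:pinball}
Suppose that the expected pinball loss at $t$ exceeds its minimum by at most $\beta$, and let $\kappa\in(0,1)$. Then every $z$ with $|\pi(z)-t|\leq1-\kappa$ is a $(\beta/\kappa)$-approximate $\tau$-quantile.
\end{lem}
\begin{proof}
The expected loss is convex and has slope $F(i)-\tau$ on $(i,i+1)$. Let $i=\pi(z)$. If $F(i)<\tau$, then $i<n$, and moving from $t$ to $i+1$ lowers the loss by at least $\kappa(\tau-F(i))$. If $F(i-1)>\tau$, then $i>1$, and moving from $t$ to $i-1$ lowers it by at least $\kappa(F(i-1)-\tau)$. Neither decrease can exceed $\beta$.
\end{proof}

In particular, with the rounding link every label in $\Pred(p)$ is a $\tau$-quantile. If a surrogate is a sum of pinball losses in separate coordinates, then its excess is the sum of their excesses, and the lemma applies to each coordinate.

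\section{Proofs of the general tools}\label{sec:tools}
From here on, each theorem is recalled before its proof.

\subsection{Borsuk--Ulam for surrogates}
Fix a convex surrogate of dimension $d$. The continuity of $L^\star$ and the selection in Lemma~\ref{l:selection} are from~\citep{CMW24}. We include the short proofs.

\begin{lem}\label{l:limit}
The function $p\mapsto L^\star_p$ is continuous. Moreover, suppose that $p_i\to p$ and $\alpha_i\to0$, that $w_i$ is $\alpha_i$-optimal for $p_i$, and that $\psi(w_i)=a$ for all $i$. Then $a\in\Pred(p)$.
\end{lem}
\begin{proof}
Let $p_i\to p$ and put $\lambda_i=\min\{p_i(y)/p(y):p(y)>0\}$, so that $\lambda_i\to1$. The losses are nonnegative, so $L_{p_i}\geq\lambda_iL_p$ on $W$. This gives $\liminf L^\star_{p_i}\geq L^\star_p$. Also $\limsup L^\star_{p_i}\leq L^\star_p$, because $L^\star$ is an infimum of continuous functions of $p$. For the second claim,
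\[
\lambda_iL_p(w_i)\leq L_{p_i}(w_i)\leq L^\star_{p_i}+\alpha_i\longrightarrow L^\star_p.
\]
Thus for each $\alpha>0$, some $w_i$ is $\alpha$-optimal for $p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:transfer}]
We claim that for some $\alpha>0$, all $p$ and all $\alpha$-optimal $w$ satisfy $R_p(\psi(w))\leq CR^\star_p+\eps$. Otherwise, take violating pairs $(p_i,w_i)$ for $\alpha=1/i$, and pass to a subsequence with $p_i\to p$ and $\psi(w_i)=a$. Then $R_p(a)\geq CR^\star_p+\eps$, while $a\in\Pred(p)$ by Lemma~\ref{l:limit}, a contradiction. Now take $B=\diam Y/\alpha$. The argument for the gap is identical.
\end{proof}

\begin{lem}[Continuous selection]\label{l:selection}
For every $\alpha>0$ there is a continuous map $\Phi_\alpha\colon\Delta(Y)\to W$ such that $\Phi_\alpha(p)$ is $\alpha$-optimal for every $p$.
\end{lem}
\begin{proof}
For $w\in W$, the function $\varphi_w(p)=(L^\star_p+\alpha-L_p(w))^+$ is continuous by Lemma~\ref{l:limit}. The open sets $\{\varphi_w>0\}$ cover the compact set $\Delta(Y)$, so those indexed by some finite $T\subseteq W$ already cover it. Put
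\[
\Phi_\alpha(p)=\frac{\sum_{w\in T}\varphi_w(p)\,w}{\sum_{w\in T}\varphi_w(p)}.
\]
This is a convex combination of $\alpha$-optimal points, and $L_p$ is convex.
\end{proof}

\begin{restate}{\ref{t:BU}}[Borsuk--Ulam for surrogates]
For continuous $P\colon\Sph^{d+j}\to\Delta(Y)$ and $f\colon\Sph^{d+j}\to\R^j$, there is $x$ with $\Pred(P(x))\cap\Pred(P(-x))\neq\emptyset$ and $f(x)=f(-x)$.
\end{restate}
\begin{proof}
Apply the Borsuk--Ulam theorem to $x\mapsto(\Phi_{1/i}(P(x)),f(x))\in\R^{d+j}$. It gives $x_i$ with $f(x_i)=f(-x_i)$, and a point $w_i$ that is $(1/i)$-optimal for both $P(x_i)$ and $P(-x_i)$. Pass to a subsequence with $x_i\to x$ and $\psi(w_i)=a$. Then $f(x)=f(-x)$, and by Lemma~\ref{l:limit} the label $a$ lies in both $\Pred(P(x))$ and $\Pred(P(-x))$.
\end{proof}

\subsection{Proposing and comparing with one convex loss}
\begin{lem}\label{l:compare}
Fix orders $\pi_1,\dots,\pi_m$ on $Y$, levels $\tau_1,\dots,\tau_m\in(0,1)$, and $\delta>0$. Let $Q_j(p)$ be the set of $\delta$-approximate $\tau_j$-quantiles of $p$ in the order $\pi_j$. There is a convex surrogate $S$ of dimension $2m-1$ such that, for all $p$,
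\[
R^S_p\leq\min_{1\leq j\leq m}\ \Ex_{y\sim p}\Bigl[\max_{z\in Q_j(p)}\rho(z,y)\Bigr].
\]
\end{lem}
\begin{proof}
Let $n=|Y|$ and $D=\diam Y$. For $t\in[1,n]$, let $z_j(t)$ be a label whose position in $\pi_j$ is nearest to $t$. For each $j$ and $y$, choose a smooth function $c^j_y\colon[1,n]\to[0,D]$ with
\begin{equation}\label{eq:sandwich}
\rho(z_j(t),y)\leq c^j_y(t)\leq\max\{\rho(z,y):|\pi_j(z)-t|\leq3/4\}.
\end{equation}
To construct it on $[i,i+1]$, let $r$ and $r'$ be the distances from $y$ to the labels in positions $i$ and $i+1$. Take the value $r$ on $[i,i+0.3]$, the value $\max\{r,r'\}$ on $[i+0.4,i+0.6]$, and the value $r'$ on $[i+0.7,i+1]$. Join these pieces by smooth monotone transitions.

\emph{The loss.} Let $W=[1,n]^m\times[-D,D]^{m-1}$, with points written as $(u,v)$. Define
\begin{align*}
A_y(u)&=\sum_{j=1}^m\pin^{\pi_j,\tau_j}_y(u_j),\\
h_y(u)&=\bigl(c^j_y(u_j)-c^m_y(u_m)\bigr)_{j<m}\in[-D,D]^{m-1},\\
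N_y(u,v)&=M\|u\|^2+\|v\|^2-2\langle v,h_y(u)\rangle+M'.
\end{align*}
The second derivative of $N_y$ in a direction $(\xi,\zeta)$ equals
\[
2M\|\xi\|^2+2\|\zeta-h_y'(u)\xi\|^2-2\|h_y'(u)\xi\|^2-2\langle v,h_y''(u)[\xi,\xi]\rangle.
\]
The last two terms are $O(\|\xi\|^2)$, uniformly on the compact set $W$. So we can choose $M$ to make every $N_y$ convex, and then $M'$ to make every $N_y$ nonnegative. Choose $\lambda>0$ with $\lambda N_y\leq\delta/8$ on $W$ for all $y$, and put $\ell_y=A_y+\lambda N_y$.

\emph{The link.} Set $v_m=0$, choose $i\in[m]$ that minimizes $v_i$, and let $\psi(u,v)=z_i(u_i)$.

\emph{The guarantee.} A subscript $p$ denotes expectation over $y\sim p$. Let $(u,v)$ be $\alpha$-optimal for $p$, where $\alpha\leq\delta/8$. First,
\[
A_p(u)\leq L_p(u,v)\leq L^\star_p+\alpha\leq\min A_p+\delta/4.
\]
By Lemma~\ref{l:pinball} with $\kappa=1/4$, every $z$ with $|\pi_j(z)-u_j|\leq3/4$ belongs to $Q_j(p)$. Second, the point $(u,h_p(u))$ lies in $W$, so
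\[
\lambda\|v-h_p(u)\|^2=L_p(u,v)-L_p(u,h_p(u))\leq\alpha.
\]
Let $i$ be the index chosen by the link. For every $j$, these two facts and~\eqref{eq:sandwich} give
\[
R_p(\psi(u,v))\leq c^i_p(u_i)\leq c^j_p(u_j)+2\sqrt{\alpha/\lambda}\leq\Ex_{y\sim p}\Bigl[\max_{z\in Q_j(p)}\rho(z,y)\Bigr]+2\sqrt{\alpha/\lambda}.
\]
Letting $\alpha\to0$ proves the lemma.
\end{proof}

\section{Proofs for multiclass and multilabel classification}
\begin{restate}{\ref{t:multiclass}}[Dimension vs.\ consistency for the $0/1$ loss]
Let $d\geq1$, $n\geq d+3$, and $m=\lceil d/2\rceil$. Then $\gap_d([n])=1/(m+1)$ and $\ratio_d([n])=1+1/m$. Zero excess risk on all $p$ with $\max_yp(y)\geq\theta$ is achievable if and only if $\theta>1/(m+1)$.
\end{restate}
\begin{proof}
Here $R_p(a)=1-p(a)$ and $R^\star_p=1-\max_yp(y)$.

\emph{Lower bound.} Fix a convex surrogate $S$ of dimension $d$, and consider
\[
\Sigma=\Bigl\{x\in\R^{d+3}:\sum_ix_i=0,\ \|x\|_1=2\Bigr\}.
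\]
This is a sphere of dimension $d+1$. For $x\in\Sigma$, the vector $P(x)=x^+$ is a distribution on the first $d+3$ classes, and $P(x)$ and $P(-x)$ have disjoint supports. Apply Theorem~\ref{t:BU} with $f(x)=\max_ix_i$. We obtain distributions $p$ and $q$ with disjoint supports in $[d+3]$, with the same largest probability $t$, and with a common prediction $a\in\Pred(p)\cap\Pred(q)$.

One of the supports has at most $\lfloor(d+3)/2\rfloor=m+1$ elements, so $t\geq1/(m+1)$. One of the distributions, say $p$, gives $a$ probability zero. Therefore
\[
\max_yp(y)\geq\frac1{m+1},\qquad R^S_p=1,\qquad R^\star_p\leq\frac m{m+1}.
\]
This proves both lower bounds, as well as the impossibility for $\theta\leq1/(m+1)$.

\emph{Upper bound.} Apply Lemma~\ref{l:compare} with $m$ copies of the natural order, the levels $\tau_j=j/(m+1)$, and a small $\delta>0$. The dimension is $2m-1\leq d$. Let $a^\star$ be a most likely class under $p$.

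Suppose that $p(a^\star)>1/(m+1)+2\delta$. The interval $(F(a^\star-1)+\delta,\,F(a^\star)-\delta)$ lies in $(0,1)$ and is longer than $1/(m+1)$, so it contains some $\tau_j$. By~\eqref{eq:unique} we have $Q_j(p)=\{a^\star\}$, and the lemma gives $R^S_p=R^\star_p$.

For every other $p$ we have $R^\star_p\geq m/(m+1)-2\delta$ and $R^S_p\leq1$. Letting $\delta\to0$ gives both upper bounds. Taking $2\delta<\theta-1/(m+1)$ gives the last assertion.
\end{proof}

For $n\geq d+2$, we can instead use the corresponding sphere in $\R^{d+2}$, with no map $f$. This gives a distribution $p$ supported on at most $d+1$ classes and a prediction $a\in\Pred(p)$ with $p(a)=0$. The claims at the end of Section~\ref{sec:multiclass} follow.

\begin{restate}{\ref{t:quantiles}}[Quantiles attain the optimal gap]
Some piecewise linear convex surrogate of dimension $d$ for the $0/1$ loss satisfies $R_p(\psi(w))-R^\star_p\leq\frac2{d+2}+8(L_p(w)-L^\star_p)$ for all $p$ and $w$.
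\end{restate}
\begin{proof}
Let $g=1/(d+2)$ and $W=[1,n]^d$. Let $\ell_y(w)$ be the sum over $j\in[d]$ of the pinball loss of $w_j$ at level $jg$, in the natural order. Let $z_j$ be an integer nearest to $w_j$. The link returns a most frequent class among $z_1,\dots,z_d$, and it returns $z_d$ if that is one of them.

Fix $p$ and $w$, and put $\delta=2(L_p(w)-L^\star_p)$. By Lemma~\ref{l:pinball}, each $z_j$ is a $\delta$-approximate $jg$-quantile. Suppose that $a=\psi(w)$ occurs $r\geq1$ times. Then $r$ of the levels lie in $[F(a-1)-\delta,F(a)+\delta]$, so
\[
p(a)\geq(r-1)g-2\delta.
\]
Now let $y\neq a$, and let $N$ be the number of multiples of $g$ in the open interval $J=(F(y-1)+\delta,\,F(y)-\delta)$, which may be empty. These multiples are among $g,\dots,(d+1)g$. By~\eqref{eq:unique}, $z_j=y$ whenever $j\leq d$ and $jg\in J$. We claim that $N\leq r$. This is clear if $N\leq1$ or if $(d+1)g\notin J$. In the remaining case $dg\in J$, so $z_d=y$. By the tie-breaking rule, $y$ then occurs at most $r-1$ times, and again $N\leq r$.

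It follows that $p(y)\leq(r+1)g+2\delta$. Hence $p(y)-p(a)\leq2g+4\delta$, as required.
\end{proof}

\begin{restate}{\ref{t:hamming}}[Dimension vs.\ consistency for the Hamming loss]
For $1\leq d\leq k$ we have $2k/d-1\leq\ratio_d(\{0,1\}^k)\leq2\lceil k/d\rceil-1$.
\end{restate}
\begin{proof}
If $p$ has marginals $\mu_i=p\{y_i=1\}$, then $R_p(a)=\sum_i|a_i-\mu_i|$ and $R^\star_p=\sum_i\min\{\mu_i,1-\mu_i\}$.

\emph{Lower bound.} Fix a convex surrogate of dimension $d$ and ratio $C<\infty$. Use the $d$-dimensional sphere $\{x\in\R^{d+1}:\|x\|_1=k\}$. Given $x=(x_0,\dots,x_d)$, cut $[0,k]$ into consecutive intervals of lengths $|x_0|,\dots,|x_d|$, and let $\sigma_x$ equal the sign of $x_j$ on the $j$th interval. Put
\[
t_i(x)=\int_{i-1}^i\sigma_x(s)\,ds\in[-1,1],\qquad i=1,\dots,k.
\]
The map $x\mapsto\sigma_x$ is odd and is continuous into $L^1[0,k]$, so each $t_i$ is odd and continuous. There are at most $d$ cuts, so $|t_i(x)|=1$ for at least $k-d$ indices $i$.

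Let $P(x)$ be the product distribution with marginals $t_i(x)^+$. Theorem~\ref{t:BU} gives $x$ such that $p=P(x)$ and $q=P(-x)$ share a prediction $a$. Write $t_i=t_i(x)$. The marginals of $p$ and $q$ are $t_i^+$ and $t_i^-$, of which one is $0$ and the other is $|t_i|$. Hence
\[
\nu:=R^\star_p+R^\star_q=\sum_i\min\{|t_i|,1-|t_i|\}\leq\frac d2.
\]
On the other hand,
\[
C\nu\geq R_p(a)+R_q(a)=\sum_i\bigl(|a_i-t_i^+|+|a_i-t_i^-|\bigr)\geq\sum_i|t_i|\geq(k-d)+\nu.
\]
In the last step, each index with $|t_i|=1$ contributes $1$ to the sum and $0$ to $\nu$, and every other index contributes at least as much to the sum as to $\nu$. Thus $(C-1)d/2\geq(C-1)\nu\geq k-d$, that is, $C\geq2k/d-1$.

\emph{Upper bound.} Split the coordinates into $d$ blocks of size at most $b=\lceil k/d\rceil$. For each block, order its bit strings arbitrarily, and estimate a median with the pinball loss at level $1/2$ and the rounding link. The risk and the Bayes risk add over the blocks, so we may consider a single block.

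Let $z$ be a median and $a^\star$ a Bayes optimal string. We may assume that $D=\rho(z,a^\star)>0$. Then $a^\star$ lies strictly on one side of $z$, so $p(a^\star)\leq1/2$. At most one string is at distance $b$ from $z$. Therefore every $y\neq a^\star$ satisfies
\[
\rho(z,y)+D\leq2b-1\leq(2b-1)\rho(a^\star,y).
\]
Taking expectations,
\[
R_p(z)\leq(2b-1)R^\star_p-D\bigl(1-p(a^\star)\bigr)+Dp(a^\star)\leq(2b-1)R^\star_p.\qedhere
\]
\end{proof}

\section{Proofs for metric losses}\label{sec:metricproofs}
\begin{lem}\label{l:orders}
Every finite $(k,c)$-decomposable metric space $Y$ has $k+1$ orders with the following property. Each closed ball of radius $r\geq0$ is contained in a set of diameter at most $16(c+1)^2r$ that is an interval in one of the orders.
\end{lem}
\begin{proof}
Let $s_0>0$ be smaller than all nonzero distances in $Y$, and put $s_i=4(c+1)s_{i-1}$. Let $\mathcal U^0_i,\dots,\mathcal U^k_i$ be the families given by decomposability at scale $s_i$.

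For each $j\in\{0,\dots,k\}$ we construct successively coarser partitions $\mathcal P^j_0,\mathcal P^j_1,\dots$ of $Y$, such that the parts of $\mathcal P^j_i$ have diameter at most $(c+1)s_i$. Let $\mathcal P^j_0$ consist of singletons. To obtain $\mathcal P^j_i$, for each $U\in\mathcal U^j_i$ merge all parts of $\mathcal P^j_{i-1}$ that are within distance $s_i/4$ of $U$, and keep the other parts unchanged.

The old parts have diameter at most $(c+1)s_{i-1}=s_i/4$. So every point of the set merged for $U$ is within distance $s_i/2$ of $U$, and this set has diameter at most $(c+1)s_i$. Distinct members of $\mathcal U^j_i$ are more than $s_i$ apart, so their merged sets are disjoint. Thus $\mathcal P^j_i$ is a partition, as required.

For fixed $j$, any two parts of these partitions are nested or disjoint. A depth-first traversal therefore gives an order $\pi_j$ in which all of them are intervals.

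Consider a ball of radius $r$ around $y$. If $4r\leq s_0$, it is a singleton and there is nothing to prove. Otherwise let $i\geq1$ be minimal with $s_i\geq4r$, so that $s_i<16(c+1)r$. The point $y$ lies in some $U\in\mathcal U^j_i$. The set merged for $U$ contains the ball, is an interval in $\pi_j$, and has diameter at most $(c+1)s_i\leq16(c+1)^2r$.
\end{proof}

\begin{restate}{\ref{t:nagata}}[Surrogates from decompositions]
Every finite $(k,c)$-decomposable metric space has a convex surrogate of dimension $2k+1$ and ratio at most $1+48(c+1)^2$.
\end{restate}
\begin{proof}
Apply Lemma~\ref{l:compare} to the $k+1$ orders of Lemma~\ref{l:orders}, with all levels equal to $1/2$ and with $\delta=1/10$. The dimension is $2k+1$.

Let $a^\star$ be Bayes optimal for $p$. The closed ball of radius $3R^\star_p$ around $a^\star$ has mass at least $2/3$. This follows from Markov's inequality if $R^\star_p>0$, and is immediate otherwise. The ball is contained in an interval $I$ of some order $\pi_j$, with $\diam I\leq48(c+1)^2R^\star_p$.

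A label $z$ before $I$ has $F(\pi_j(z))\leq1/3$, and a label after $I$ has $F(\pi_j(z)-1)\geq2/3$. Hence $Q_j(p)\subseteq I$. Since $a^\star\in I$,
\[
R^S_p\leq\Ex_{y\sim p}\Bigl[\max_{z\in I}\rho(z,y)\Bigr]\leq R^\star_p+\diam I\leq\bigl(1+48(c+1)^2\bigr)R^\star_p.\qedhere
\]
\end{proof}

\begin{lem}\label{l:fibers}
Let $X$ be a compact metric space with $\sdim(X)\leq d$. Then $X$ admits continuous maps to $\R^d$ whose fibers have arbitrarily small diameter.
\end{lem}
\begin{proof}
Choose $C<\infty$ such that every nonempty finite subset of $X$ has a convex surrogate of dimension $d$ and ratio at most $C$. Given $\eps>0$, take a finite $Y\subseteq X$ whose open $\eps$-balls cover $X$, and fix such a surrogate for $Y$.

Let $P(x)\in\Delta(Y)$ give $y$ probability proportional to $(\eps-\rho(x,y))^+$. The map $P$ is continuous. Since $P(x)$ is supported within distance $\eps$ of $x$, we have $R^\star_{P(x)}\leq2\eps$. Hence every $a\in\Pred(P(x))$ satisfies
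\begin{equation}\label{eq:close}
\rho(a,x)\leq R_{P(x)}(a)+\eps\leq(2C+1)\eps.
\end{equation}

We claim that for some $i$, all fibers of $\Phi_{1/i}\circ P$ have diameter at most $(4C+3)\eps$. Otherwise there are points $x_i,x_i'$ at distance greater than $(4C+3)\eps$ with a common image $w_i$. Pass to a subsequence with $x_i\to x$, $x_i'\to x'$, and $\psi(w_i)=a$. By Lemma~\ref{l:limit}, $a$ belongs to both $\Pred(P(x))$ and $\Pred(P(x'))$. Then~\eqref{eq:close} gives $\rho(x,x')\leq(4C+2)\eps$, a contradiction. Since $C$ does not depend on $\eps$, the lemma follows.
\end{proof}

\begin{restate}{\ref{t:metric}}[A Menger--N\"obeling theorem for surrogates]
Every compact metric space satisfies $\dim X\leq\sdim(X)\leq2\dim_NX+1$. For every $k\geq1$, each bound is attained by a space with $\dim X=\dim_NX=k$.
\end{restate}
\begin{proof}
The first inequality follows from Lemma~\ref{l:fibers} and the theorem on maps with small fibers. The second follows from Theorem~\ref{t:nagata}, since subsets of a $(k,c)$-decomposable space are $(k,c)$-decomposable.

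Let $X=[0,1]^k$ with the Euclidean metric. For a finite $Y\subseteq X$, take $W=\R^k$ and $\ell_y(w)=\|w-y\|$, and let $\psi(w)$ be a nearest point of $Y$. For all $y\in Y$,
\[
\|\psi(w)-y\|\leq\|\psi(w)-w\|+\|w-y\|\leq2\ell_y(w).
\]
So $R^S_p\leq2L^\star_p\leq2R^\star_p$, and $\sdim(X)=k$.

Finally, let $X$ be the $k$-skeleton of the standard $(2k+2)$-simplex, with the $\ell_1$ metric. It is a finite union of $k$-simplices, so $\dim X=\dim_NX=k$. Points in disjoint faces are at distance $2$. By the van Kampen--Flores theorem, every continuous map $X\to\R^{2k}$ has a fiber of diameter $2$. Lemma~\ref{l:fibers} now gives $\sdim(X)>2k$, and therefore $\sdim(X)=2k+1$.
\end{proof}

\end{document}
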